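# Minimax Bounds for Safe Learning in Linear Constrained MDPs without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted linear constrained Markov decision processes (CMDPs) with feature dimension $d$, $A$ actions and effective horizon $H$, when the agent can only run episodes from the initial distribution. We give a framework that turns any unconstrained learner that rarely changes its policy into a constrained learner. It controls reward shortfall and constraint violation with no cancellation between episodes. We instantiate it with a polynomial-time learner for linear MDPs.

Let $d_A=\min\{d,\log_2 A\}$ and fix the number of constraints. Over $K$ episodes, (i) the total shortfall and violation are $\tilde O(H\sqrt{dd_AK})$, without Slater's condition, and (ii) given one policy with slack $\zeta$, every policy played is feasible and the regret is $\tilde O(H^2\sqrt{dd_AK}/\zeta)$. The resulting sample complexities are $\tilde O(dd_AH^3/\varepsilon^2)$ under relaxed feasibility and $\tilde O(dd_AH^5/(\varepsilon^2\zeta^2))$ under strict feasibility. These four bounds omit lower-order terms, which are of high degree in $H$. We prove lower bounds that match all four leading terms up to logarithms.

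## 1 Introduction

Reinforcement learning (RL) agents often have to respect limits on risk or resources. Constrained MDPs (Altman, 1999) model this by asking for the largest expected reward subject to bounds on other expected returns. When an agent learns on the real system, these limits also apply during learning.

For tabular CMDPs with a generative model, Vaswani et al. (2022) determined the sample complexity under *relaxed* feasibility, which tolerates a small violation, and *strict* feasibility, which tolerates none. C. Liu et al. (2026) obtained the corresponding rates online. Other work controls the policies played during learning, by bounding violations without cancellation (Efroni et al., 2020) or by forbidding them (T. Liu et al., 2021).

Much less is known under the linear MDP assumption (Jin et al., 2020). With a generative model, X. Liu, Yang and Vaswani (2025) proved upper bounds of $\tilde O(d^2H^4/\varepsilon^2)$ and $\tilde O(d^2H^6/(\varepsilon^2\zeta^2))$. They left a factor $H$ open and suggested the online problem as a further application. In the online finite-horizon setting, Ghosh et al. (2022, 2024) obtained $\sqrt K$ bounds that scale as $d^{3/2}$. Without Slater's condition, Z. Zhou (2026) bounded regret and violation without cancellation by $\tilde O(d^{5/2}H^2\sqrt K)$ in polynomial time. For zero violation in every episode, Kitamura et al. (2025) obtained regret $\tilde O(d^{5/2}H^4\sqrt K/\zeta)$. None of these bounds is tight. Our goal is to *determine the cost of learning a linear CMDP from ordinary episodes while respecting its constraints*. Our contributions are as follows.

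**(1) A reduction to unconstrained learning.** In Section 3, we convert an unconstrained learner with regret $R$ and few policy changes into a learner for $m$ constraints. Its total shortfall and violation are $\tilde O(m^4R)$ (Theorem 1). With a safe policy, it has zero violation and regret $\tilde O(m^4RH/\zeta)$. The reduction uses no structure of the MDP.

**(2) Instantiating the framework for linear CMDPs.** In Sections 4.1–4.3, we construct a suitable learner for discounted linear MDPs. It pools transitions from all time steps, which is needed for the optimal dependence on $H$.

**(3) Upper bounds.** In Section 4.4, we derive the four bounds in the abstract. At high accuracy, they improve on X. Liu et al. (2025) by a factor $Hd/d_A$ while removing the generative model. In the finite-horizon setting, the leading terms of the regret are $\sqrt{dd_AH^3K}$ and $\sqrt{dd_AH^5K}/\zeta$.

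**(4) Lower bounds.** In Section 4.5, we show that the discounted rates are optimal in $d$, $A$, $H$, $\zeta$, and $K$ or $\varepsilon$, up to logarithms. The sample complexity lower bounds hold even with a generative model.

## 2 Problem Formulation

A CMDP has a countable state space $\mathcal S$, $A\ge2$ actions, an unknown kernel $P$, an initial distribution $\rho$ and a discount $\gamma$. We assume $H=1/(1-\gamma)\ge2$. The reward $c_0$ and the constraint rewards $c_1,\dots,c_m$, with $m\ge1$, are known and take values in $[0,1]$. The thresholds are $b_1,\dots,b_m\in[0,H]$. We write $x=(s,a)$.

**Assumption 1 (Linear CMDP).** There is a known feature map $\phi$ with compact range in $\mathbb R^d$ such that $P(\cdot|x)$ and every $c_i(x)$ are linear in $\phi(x)$.

**Definition (Episode).** An episode starts at $s_0\sim\rho$. After each action it ends with probability $1-\gamma$, and otherwise moves according to $P$.

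A *policy* is a finite mixture of stationary policies, whose component is drawn at the start of the episode. For bounded $q$, let $V^\pi[q]$ be the expected sum of $q(x)$ over an episode. This is the usual discounted value.

An episode has $H$ steps on average. Its last pair has a law $\nu^\pi$ satisfying $V^\pi[q]=H\,\mathbb E_{\nu^\pi}q$. Each episode therefore gives an unbiased estimate, in $[0,H]^{m+1}$, of
$$\mathbf V(\pi)=(V^\pi[c_0],\dots,V^\pi[c_m]).$$

A policy is *feasible* if $V^\pi[c_i]\ge b_i$ for all $i\ge1$. It has *slack* $\zeta$ if all these inequalities hold with margin $\zeta>0$. We assume that a feasible policy exists, and let $b_0$ be the supremum of $V^\pi[c_0]$ over feasible policies. If $\pi^k$ is the policy played in episode $k$, define
$$\mathrm{Loss}(\pi)=\max_{0\le i\le m}\big(b_i-V^\pi[c_i]\big)_+,\qquad \mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{Loss}(\pi^k).$$
Thus $\mathrm{Reg}(K)$ bounds both the reward regret and the violation without cancellation.

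**Relaxed feasibility:** return a policy with loss at most $\varepsilon$.

**Strict feasibility:** return a feasible policy with loss at most $\varepsilon$.

The notation $\tilde O$ hides logarithms of $d,H,K,m,1/\delta,1/\varepsilon,1/\zeta$, but not of $A$.

## 3 A Generic Framework for Learning CMDPs

The framework uses one oracle.

**Assumption 2 (`MDP-Learner`).** Given $K$, $\delta$ and a convex combination $q$ of $c_0,\dots,c_m$, the learner plays $K$ episodes in blocks of lengths $n_1,n_2,\dots$. Its policy is constant within each block. For a known $R(K,\delta)$, with probability $1-\delta$,
$$\sum_{k=1}^K\Big(\max_\pi V^\pi[q]-V^{\pi^k}[q]\Big)\le R(K,\delta),\qquad H\sum_j\sqrt{n_j}\le R(K,\delta).$$

We run the learner on a weighted reward. Its policies may be far from feasible, so we mix them with stored policies that offset their deficits. If much deficit remains, a mixture of some of the learner's policies rules out part of the set of possible weights. We store that mixture and change the weights.

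**Parameters.** Let $n=m+1$, $\kappa=\log(4nK/\delta)$, and
$$J=\lceil8n(n+1)\log(4nK)\rceil+1,\qquad R=R\big(K,\tfrac{\delta}{4J+4}\big),\qquad S=7\sqrt\kappa\,(3+\log K)R.$$
Let $D=\{\lambda\in\mathbb R^n_+:1\le\|\lambda\|_1\le2\}$ and $\mathbf b_\tau=(\tau,b_1,\dots,b_m)$. The number $\tau$ will be an upper bound on $b_0$.

**Policy evaluation.** For a stored policy $\sigma$, let $\hat{\mathbf V}(\sigma)$ be the mean estimate over the $N$ episodes in which $\sigma$ was selected. For the learner's current policy, use its episodes in the current block. Put
$$\beta(\sigma)=H\min\{1,\sqrt{\kappa/N}\},\qquad u^\pm(\sigma)=\hat{\mathbf V}(\sigma)-\mathbf b_\tau\pm\beta(\sigma)\mathbf 1,$$
with $\hat{\mathbf V}=0$ and $\beta=H$ when $N=0$.

**Cuts.** Let $E=\{\bar\lambda+Fy:\|y\|_2\le1\}$ and $g\neq0$. The shallow-cut formula (Bland et al., 1981) gives an ellipsoid $\mathrm{Cut}(E,g)$ containing
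$$\{\lambda\in E:\langle\lambda-\bar\lambda,g\rangle\le\|F^\top g\|_2/(2n)\}.$$
The ratio of its volume to that of $E$ is $\big(\frac{n^2-1/4}{n^2-1}\big)^{(n-1)/2}\frac{n+1/2}{n+1}\le e^{-1/(8n+8)}$.

**Algorithm 1 (Balance and cut).** Initially $E$ is the ball of radius 2 about the origin, $\tau=H$, and the store $\Pi$ is empty.

1. **Start a stage.** While $\bar\lambda\notin D$ and fewer than $J$ cuts have been made, cut $E$ with the outer normal of a violated inequality of $D$. If $J$ cuts have been made, declare the stage final and set $\hat\lambda=(1,0,\dots,0)$. Otherwise set $\hat\lambda=\bar\lambda/\|\bar\lambda\|_1$. Start a new learner on $q=\sum_i\hat\lambda_ic_i$.
2. **Balance.** Let $\pi$ be the learner's current policy. Minimize $\ell$ over $\ell\ge0$ and $a\in\mathbb R_+^\Pi$, subject to
$$u^+(\pi)+\sum_{\sigma\in\Pi}a_\sigma\Big(u^+(\sigma)+\tfrac HK\mathbf 1\Big)\ge-\ell\mathbf 1.$$
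Play one episode of the mixture $p$ with weights proportional to $(1,a)$. Its *certificate* is
$$\eta=p(\pi)\ell+H/K+2\,\mathbb E_{\sigma\sim p}\beta(\sigma).$$
3. **Update.** If $\pi$ was selected, call the episode *live* and pass it to the learner. For the $t$-th live episode of the stage, record the values $\pi_t,\ell_t,\hat{\mathbf V}_t,\beta_t,\tau_t$ and $g_t=u^-(\pi_t)$ from Step 2. Replace $\tau$ by the largest $\tau'\in[0,\tau]$, if there is one, such that
$$\langle\hat\lambda,\mathbf b_{\tau'}\rangle\le y_t:=\frac1t\Big(R+\sum_{j\le t}\big(\langle\hat\lambda,\hat{\mathbf V}_j\rangle+\beta_j\big)\Big).$$
4. **Cut.** If the stage is final or $\sum_t\ell_t<10n^2S$, go to Step 2. Otherwise, among the $2n$ sets $\{t:\pm(F^\top g_t)_i>0\}$, choose the set $\mathcal I$ for which $g=\sum_{t\in\mathcal I}g_t$ maximizes $\|F^\top g\|_2$. Store the uniform mixture of $(\pi_t)_{t\in\mathcal I}$, replace $E$ by $\mathrm{Cut}(E,g)$, and go to Step 1.

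**Safe variant.** Suppose that a policy with known slack $\zeta$ is given. In each episode, play it with probability $\eta/(\eta+\zeta)$ and leave the algorithm's state unchanged. Otherwise advance Algorithm 1 by one episode.

**Remark.** Calling an RL oracle on weighted rewards follows Miryoosefi et al. (2019). Cutting planes were applied to the CMDP dual by Gladin et al. (2023), and to regret minimization by Gollapudi et al. (2021). Optimistic linear programs (Agrawal and Devanur, 2014) and mixing with a safe policy (Stradi et al., 2025) are also established. The new step is to charge the unbalanced deficit of each episode to a future cut.

The following meta-theorem is proved in Appendix A.

**Theorem 1.** Under Assumption 2, each of the following holds with probability $1-\delta$.

(a) Algorithm 1 has $\mathrm{Reg}(K)=O(m^4\kappa^{5/2}R)$.

(b) The safe variant plays only feasible policies and has $\mathrm{Reg}(K)=O(m^4\kappa^{5/2}RH/\zeta)$.

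## 4 Instantiating the Framework for Linear CMDPs

Fix the learner's reward $r$, with unconstrained optimal values $V^*$ and $Q^*$. Let $\mathrm{gap}(\pi)=V^*(\rho)-V^\pi[r]$, where $f(\rho)=\mathbb E_\rho f$. We write
$$\mathsf P=\gamma P,\qquad \mathrm{Var}f=\mathsf Pf^2-(\mathsf Pf)^2,\qquad (\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).$$
A function of $s$ is also regarded as a function of $x$. For bounded $f$, telescoping gives
$$V^\pi[f-\mathsf Pf]=f(\rho).\tag{1}$$
Let $L=H\log(200H^2K)$ and $\iota=\lceil C\log(dAHK/\delta)\rceil$, where $C$ is a sufficiently large absolute constant.

### 4.1 Data Collection via Parallel Streams

Within an episode, the noise in one transition affects all later features. This obstructs a fixed-design analysis of pooled least squares. We avoid the problem by arranging episodes in independent streams and regressing across the streams, one time index at a time.

A *plan* consists of a weight function $w>0$, integers $M\ge1$ and $N\ge\iota$, and stationary policies $\pi_1,\dots,\pi_T$. Let $h_0=\lfloor NH/4\rfloor$. For a batch $X=(x_1,\dots,x_M)$, define
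$$\omega_X(x)^2=\min\Big\{\sum_i\alpha_i^2w(x_i):\ \sum_i\alpha_i\phi(x_i)=\phi(x)\Big\}\in(0,\infty].\tag{2}$$
Every call to either of the following procedures uses new episodes.

**`Width`$(\pi_t)$.** Draw $\iota$ batches, each made of the last pairs of $M$ episodes of $\pi_t$. Let $\omega_t(x)$ be the empirical $0.98$-quantile of $\omega_X(x)$ over these batches. Return $z_t=6\omega_t/\sqrt{h_0T}$. The *width of the plan* is
$$\bar z=\Big(\frac1T\sum_tz_t^{-2}\Big)^{-1/2}.$$

**`Regress`$(f)$.**

1. Play $2\iota TMN$ episodes of the uniform mixture of $\pi_1,\dots,\pi_T$. Form $\iota$ groups. In each group, each $\pi_t$ has $M$ streams, and a stream is a concatenation of $N$ episodes.
2. Label each step by $f$ of its next state, or by 0 if the episode ends there.
3. Within a group, for $h_0\le j<2h_0$, let $X_{t,j}$ consist of the $M$ pairs at time $j$ in the streams of $\pi_t$. Call it *good* for $x$ if $\omega_{X_{t,j}}(x)\le\omega_t(x)<\infty$.
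4. Combine the labels of each good batch using the minimizer in (2). Average the results with weights $\omega_t(x)^{-2}$.
5. Return $\hat{\mathsf P}f(x)$, the median of these averages over the groups.

An empty average is 0. If too few episodes or steps are available, the output is 0.

**Lemma 2.** Consider a call that uses at most $K$ episodes. Condition on the past, fix $x$, and let $p_0=\delta/(4dAH^2K^2)$.

(a) With probability $1-p_0$, `Width` is *correct at $x$*: an independent $X\sim(\nu^{\pi_t})^{\otimes M}$ satisfies
$$\Pr(\omega_X(x)\le\omega_t(x))\ge0.97,\qquad \Pr(\omega_X(x)\ge\omega_t(x))\ge0.01.$$
If it is correct everywhere, then for every constant $G>0$,
$$V^{\pi_t}[\min\{G,z_t\}]\le240\sqrt{\frac{d\,V^{\pi_t}[w]}{TMN}}+\frac{200\,GHd}{M}.\tag{3}$$

(b) Suppose that all widths are correct at $x$, and that $\mathrm{Var}f\le w$ on the pairs the policies can visit. Then, with probability $1-p_0$, `Regress` is *correct at $x$*:
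$$|\hat{\mathsf P}f(x)-\mathsf Pf(x)|\le\bar z(x).$$

As in Auer (2002), independence avoids a union bound over linear functions. We also avoid a union bound over states, because all transitions of a linear MDP are dominated by one measure (compare Xie et al., 2023). For the analysis, define the *ideal run* of Algorithm 3 below. After each call, it replaces every incorrect output by a correct one, namely the true quantile or $\mathsf Pf(x)$.

**Lemma 3.** If the ideal run always has regret at most $R$, then the real run has regret at most $R+1$ with probability $1-\delta$.

Lemmas 4–6 concern the ideal run. In the real run, any quantity left undefined by an incorrect call is set arbitrarily.

### 4.2 Choosing the Plan via Policy Optimization

**Definition (Localization).** A localization of size $\Delta\in[1/K,1]$ consists of sets of *active* actions and functions
$$v:\mathcal S\to[0,H],\qquad W:\mathcal S\to[\Delta/(200H),H].$$
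All optimal actions must be active, and $W(\rho)\le\Delta$. With $\tilde r=r+\mathsf Pv-v$, every active pair must satisfy
$$|\tilde r|\le W,\qquad \mathsf PW\le(1-1/L)W.$$

A policy is *active* if it uses only active actions. By (1) and a geometric sum, active policies satisfy
$$V^\pi[W]\le L\Delta,\qquad V^\pi[r]=v(\rho)+V^\pi[\tilde r],\qquad \mathrm{gap}(\pi)\le2L\Delta.\tag{4}$$
From now on, functions of $x$ are considered only on active pairs. Set
$$T=\lceil CL^{10}\iota\rceil,\qquad M=\lceil CdL^{10}/\Delta\rceil,\qquad I=\lceil CL\rceil,\qquad N_0=dL^{21}\iota^3/\Delta.$$

We choose a plan by optimistic policy optimization (Q. Liu et al., 2023), adding the width to the reward as in online experiment design (Wagenmaker and Jamieson, 2022). Dividing the step size by $W(s)$ makes the number of rounds independent of $\Delta$.

**Algorithm 2 (`Design`$(\hat r,w,\bar w,B,\varepsilon)$).** We build a plan with weight $w$, batch size $M$, $T$ policies and $N=\max\{\iota,\lceil Cd\bar w/(TM\varepsilon^2)\rceil\}$. Let $\pi_1$ be uniform on the active actions. For $t=1,\dots,T$:

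1. Compute $z_t=$ `Width`$(\pi_t)$ and set $q_t=(\hat r+90\min\{BW,z_t\})/(91B)$.
2. Form an inner plan with weight $L^2HW$, batch size $M$, $\iota$ episodes per stream and the single policy $\pi_t$. Compute its width $z'$. Starting from $Q^0=LW$, use it to compute
$$Q^{i+1}=\min\{Q^i,\ q_t+\hat{\mathsf P}(\pi_tQ^i)+z'\},\qquad i<I.$$
3. With $Q_t=Q^I$, set
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\Big(\sqrt{\tfrac{2\log A}{T}}\,\frac{Q_t(s,a)}{LW(s)}\Big).$$

**Lemma 4.** Suppose $|\hat r|\le W$, $1\le B\le2L^3\varepsilon/\Delta$, and $V^\pi[w]\le\bar w$ for all active $\pi$. Then the uniform mixture $p$ of the plan's policies satisfies, for all active $\pi$,
$$V^\pi[\hat r]+30\,V^\pi[\min\{BW,\bar z\}]\le V^p[\hat r]+\varepsilon/10.\tag{5}$$
`Design` uses $O(N_0)$ episodes in $T$ blocks. A later regression with this plan uses at least $\iota d\bar w/\varepsilon^2$ and at most $O(\iota d\bar w/\varepsilon^2+N_0/L)$ episodes.

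### 4.3 Instantiating the `MDP-Learner`

Each epoch has a coarse part, which halves the localization, and a fine part, which estimates $\tilde r$. We use a reference value function (Sidford et al., 2018) and variance weights (D. Zhou et al., 2021; Kitamura et al., 2023).

**Algorithm 3.** Start with all actions active, $v=0$, $W=1$ and $\Delta=1$. Repeat the following epoch, stopping as soon as $K$ episodes have been played.

1. **Coarse part.** Run `Design`$(0,H^2,H^3,3L^2,\Delta)$. Use its plan, of width $\bar z$, in (a)–(c). Put $\xi=\Delta/(200H)$.

   (a) Let $g_1=\hat{\mathsf P}v$ and $g_2=\hat{\mathsf P}(v^2/H)$, both clipped to $[0,H]$. Set
   $$w=Hg_2-g_1^2+3H\min\{H,\bar z\}+1.$$

   (b) Set $U^0=v$. For $i<I$, let $Q^{i+1}$ be $r+\hat{\mathsf P}U^i$ clipped to $[v-LW,v+LW]\cap[0,H]$. Let $U^{i+1}$ be its maximum over active actions.

   (c) Set $Z^0=\min\{H,3L^2W\}$ and $y_1=\min\{2LW,\bar z\}$. For $i<I$, let
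   $$Z^{i+1}=\min\Big\{Z^i,\ \max_{a\text{ active}}\big(\xi+y_1+\hat{\mathsf P}Z^i+\bar z\big)\Big\}.$$

2. **Fine part.** Set $\hat r=0$ and $\varepsilon=10L\Delta$. While $\varepsilon\ge\Delta/L^3$, do the following. Run `Design`$(\hat r,w,4HL,2,\varepsilon)$. With its plan, replace $\hat r$ by $r+\hat{\mathsf P}v-v$ clipped to $[-W,W]$. Halve $\varepsilon$.

3. **Shrink.** Keep active only the actions with $Q^I\ge U^I-4Z^I$, using the functions from Step 1. Then set
$$v\leftarrow U^I,\qquad W\leftarrow H^{H/L}\min\{H,8Z^I\}^{1-H/L},\qquad \Delta\leftarrow\Delta/2.$$

**Lemma 5.** The weight from Step 1 satisfies $w\ge\mathrm{Var}\,v+1$ and $V^\pi[w]\le4HL$ for all active $\pi$. Step 3 produces a localization of size $\Delta/2$.

**Lemma 6.** In the fine part, the mixture $p$ returned at accuracy $\varepsilon$ has $\mathrm{gap}(p)\le\varepsilon/3$.

**Theorem 7.** Under Assumption 1, Algorithm 3, run after merging actions with nearly equal features, satisfies Assumption 2 with
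$$R(K,\delta)=\tilde O\big(H\sqrt{dd_AK}+\Gamma\big),\qquad\Gamma=dd_A^3H^{28}.$$
Its expected number of arithmetic operations is polynomial in $d,A,H,K,\log(1/\delta)$.

The proofs of Lemmas 2–6 and Theorem 7 are in Appendix B.

### 4.4 Putting the Pieces Together

**Corollary 8.** Suppose Assumption 1 holds and $m$ is fixed. Each of the following is achieved with probability $1-\delta$, using episodes only.

(a) Without Slater's condition, $\mathrm{Reg}(K)=\tilde O(H\sqrt{dd_AK}+\Gamma)$.

(b) Given a policy with slack $\zeta$, every policy played is feasible and
$$\mathrm{Reg}(K)=\tilde O\Big(\frac{H^2}{\zeta}\sqrt{dd_AK}+\frac{H\Gamma}{\zeta}\Big).$$

(c) For $\varepsilon\le H$, relaxed and strict feasibility are achieved with, respectively,
$$\tilde O\Big(\frac{dd_AH^3}{\varepsilon^2}+\frac{H\Gamma}{\varepsilon}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{dd_AH^5}{\varepsilon^2\zeta^2}+\frac{H^2\Gamma}{\varepsilon\zeta}\Big)$$
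expected transitions. The second bound needs only a number $\zeta$ such that some policy has slack $\zeta$.

(d) For time-inhomogeneous linear CMDPs of horizon $H$, parts (a) and (b) hold with $H\sqrt{dd_AK}$ replaced by $\sqrt{dd_AH^3K}$, and $\Gamma$ by $H\Gamma$.

For general $m$, the regret bounds are multiplied by $m^4$.

### 4.5 Lower Bound

**Theorem 9.** There is an absolute constant $c>0$ for which the following holds. Let $d\ge8$, $A\ge2$, $H\ge2$, $\zeta\le H/6$ and $N\ge dd_AH$. Suppose an algorithm makes at most $N$ expected queries to a generative model and outputs a policy $\hat\pi$.

(a) On some linear CMDP with one constraint, with probability at least $1/7$,
$$\mathrm{Loss}(\hat\pi)\ge c\sqrt{dd_AH^3/N}.$$

(b) On some linear CMDP with one constraint and a known policy of slack $\zeta$, with probability at least $1/7$, either $\hat\pi$ is infeasible or
$$\mathrm{Loss}(\hat\pi)\ge c\min\Big\{H,\ \frac H\zeta\sqrt{dd_AH^3/N}\Big\}.$$

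The proof is in Appendix C. For regret, take $N=KH$ and let $\hat\pi$ be the uniform mixture of the policies played. Its loss is at most $\mathrm{Reg}(K)/K$, and it is feasible if they all are. Hence the leading terms in Corollary 8(a)–(c) are minimax optimal up to logarithms.

### 4.6 Discussion

**Why variance weighting succeeds here.** X. Liu et al. (2025) observe that variance weights depend on the Lagrange multiplier, which their method changes at every iteration. Algorithm 1 uses only $O(m^2\log(mK))$ multipliers. Each one can therefore have its own data and weights.

**Comparing with online methods.** Theorem 1 and its proof apply unchanged to finite-horizon episodes, with an episode's total reward as the estimate. It can thus be combined with published learners, under their normalizations and with a fixed initial state. Two such learners change policy $\tilde O(dH)$ times, so that $H\sum_j\sqrt{n_j}=\tilde O(\sqrt{dH^3K})$:

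- The rarely switching LSVI-UCB of Wang et al. (2021) has regret $\tilde O(d^{3/2}H^2\sqrt K)$.
- LSVI-UCB++ (He et al., 2023) has regret $\tilde O(d\sqrt{H^3K}+d^7H^8)$.

For fixed $m$, both bounds transfer to $\mathrm{Reg}(K)$. The first has no additive term and is smaller than the bound of Z. Zhou (2026) by a factor $d$.

**Limitations.** The term $\Gamma$ is large, and we have not optimized it. For example, the relaxed bound in Corollary 8(c) is optimal only for $\varepsilon\le1/(d_A^2H^{26})$. At moderate accuracy, the bounds of X. Liu et al. (2025) can be smaller. As in that paper, rewards are known and policies are mixtures, so feasibility averages over the mixture. We make no optimality claim in $m$.

## 5 Conclusion

We reduced constrained online RL to unconstrained online RL with few policy changes. This gave the minimax leading terms for the regret and sample complexity of linear CMDPs with a fixed number of constraints. To leading order and up to logarithms, a generative model gives no advantage, and zero violation costs a factor $H/\zeta$. Reducing the additive term and finding the optimal dependence on the number of constraints remain open.

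# Supplementary material

## A Proof of Theorem 1

If adapted variables $Y_k$ lie in $[0,G]$, then with probability $1-\delta/4$,
$$\sum_{k\le K}\mathbb E[Y_k\mid\text{past}]\le2\sum_{k\le K}Y_k+2G\log(4/\delta).\tag{6}$$
This follows from $e^{-y}\le1-y/2$ on $[0,1]$ and Markov's inequality for the resulting exponential supermartingale.

**The good event.** There are at most $J+1$ stages. Each learner sees episodes of its own policies, and we may imagine completing its run after its stage ends. So with probability $1-\delta/4$, all learners satisfy Assumption 2. All terms there are nonnegative, so the bounds also hold for partial runs.

At most $K$ estimates $\hat{\mathbf V}$ ever receive a sample. By Hoeffding's inequality, $\|\hat{\mathbf V}-\mathbf V\|_\infty\le\beta$ holds throughout, except with probability $2nK^2e^{-2\kappa}\le\delta/4$. We work on these two events.

The radii of a policy selected $N$ times sum to at most $3H\sqrt{\kappa N}$. Hence, in each stage,
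$$\sum_t\beta_t\le3\sqrt\kappa R.\tag{7}$$
The same bound holds for each stored policy, because Assumption 2 forces $R\ge H\sqrt K$.

**Step 1: the certificates are valid.** Fix a stage, and let $V_q^*=\max_\pi V^\pi[q]$ and $R_1=7\sqrt\kappa R$. Assumption 2 and (7) give
$$V_q^*\le y_t\le V_q^*+R_1/t.$$
Also $\langle\hat\lambda,\mathbf b_{b_0}\rangle\le V_q^*$. So $\tau'=b_0$ is always admissible, and $\tau\ge b_0$ throughout. The constraint of the linear program now gives
$$\mathbf V(p)-\mathbf b_{b_0}\ge\mathbb E_{\sigma\sim p}\big[u^+(\sigma)-2\beta(\sigma)\mathbf 1\big]\ge-\eta\mathbf 1.$$
Thus $\mathrm{Loss}(p)\le\eta$.

**Step 2: deficits are small at the center.** For $t\ge2$, the update of $\tau$ gives $\langle\hat\lambda,\mathbf b_{\tau_t}\rangle\le V_q^*+R_1/(t-1)$. For $t=1$, the left side is at most $H\le R_1$. Therefore
$$-\langle\hat\lambda,g_t\rangle\le\big(V_q^*-V^{\pi_t}[q]\big)+2\beta_t+\frac{R_1}{\max\{1,t-1\}}.$$
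The right side is nonnegative and sums to at most $R_1(3+\log K)=S$. In a nonfinal stage $\|\bar\lambda\|_1\le2$, so
$$\sum_t\big(-\langle\bar\lambda,g_t\rangle\big)_+\le2S.\tag{8}$$

**Step 3: the cuts are valid.** Define
$$\Lambda=\{\lambda\in D:\ \langle\lambda,\mathbf V(\sigma)-\mathbf b_\tau\rangle\le0\text{ for all }\sigma\in\Pi\}.$$
This set shrinks when $\Pi$ grows or $\tau$ decreases. We show by induction that $\Lambda\subseteq E$. This holds initially, and cuts along inequalities of $D$ preserve it.

Whenever $\ell>0$, linear programming duality gives $\lambda\ge0$ with $\|\lambda\|_1=1$ such that
$$\ell=-\langle\lambda,u^+(\pi)\rangle,\qquad\langle\lambda,u^+(\sigma)\rangle\le-H/K\quad\text{for all }\sigma\in\Pi.\tag{9}$$
This $\lambda$ lies in $\Lambda\subseteq E$. Since $g_t\le u^+(\pi_t)$, every live episode satisfies
$$\ell_t\le\big(-\langle\bar\lambda,g_t\rangle\big)_++\|F^\top g_t\|_2.$$
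By (8), a stage that ends has $\sum_t\|F^\top g_t\|_1\ge(10n^2-2)S$. Splitting this sum by coordinate and sign shows that the chosen $g$ has
$$\|F^\top g\|_2\ge(10n^2-2)S/(2n)\ge4nS.$$

Let $\sigma$ be the newly stored mixture, and let $\lambda$ belong to the updated $\Lambda$. We have $g_t\le\mathbf V(\pi_t)-\mathbf b_{\tau_t}$ and $\tau\le\tau_t$. Hence
$$\langle\lambda,g\rangle\le|\mathcal I|\,\langle\lambda,\mathbf V(\sigma)-\mathbf b_\tau\rangle\le0.$$
By (8), $\langle\lambda-\bar\lambda,g\rangle\le2S\le\|F^\top g\|_2/(2n)$. So $\lambda\in\mathrm{Cut}(E,g)$, completing the induction.

**Step 4: the final stage has no deficit.** If $\ell>0$, then (9) shows that $\Lambda$ contains the cube $\lambda+[0,1/(nK)]^n$. Hence $\mathrm{vol}(E)\ge(nK)^{-n}$. After $J$ cuts, however,
$$\mathrm{vol}(E)\le4^ne^{-J/(8n+8)}<(nK)^{-n}.$$
So $\ell=0$ throughout the final stage.

**Step 5: summation.** Taking $a=0$ shows that $\ell\le H$. Let
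$$Y_k=\mathbf 1\{k\text{ is live}\}\,\ell+2\beta(\text{selected policy})\in[0,3H].$$
Its conditional mean is $\eta_k-H/K$. By the stopping rule, Step 4 and (7),
$$\sum_kY_k\le(J+1)\big(10n^2S+H+12\sqrt\kappa R\big).$$
Applying (6) gives $\sum_k\eta_k=O(m^4\kappa^{5/2}R)$. With Step 1, this proves (a).

For (b), every constraint of the policy played has margin at least
$$\frac{\eta\cdot\zeta-\zeta\cdot\eta}{\eta+\zeta}=0.$$
Since $\zeta\le H$, its reward shortfall is at most
$$\frac{\eta H+\zeta\eta}{\eta+\zeta}\le\frac{2H}\zeta\cdot\frac{\zeta\eta}{\eta+\zeta}.$$
The last fraction is the conditional mean of $\eta\,\mathbf 1\{\text{Algorithm 1 advances}\}\in[0,4H]$. A second application of (6), together with the bound on $\sum_k\eta_k$, proves (b). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

**(a)** By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\omega_X(x)$ is uniformly within $0.01$ of the true one, except with probability $2e^{-\iota/5000}\le p_0$. This gives correctness at $x$.

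For (3), draw $x\sim\nu^{\pi_t}$ independently of $X$, and put $y=\omega_X(x)^2/w(x)$. Consider the $M+1$ vectors $\phi/\sqrt w$ of these pairs. The leverage score of one of them is the least squared norm of a coefficient vector that represents it using all $M+1$ vectors. For $x$, this score is
$$\min_\alpha\{\alpha^2+(1-\alpha)^2y\}=\frac y{1+y},$$
read as 1 if $y=\infty$. The scores are exchangeable and sum to at most $d$. Thus $\mathbb E\min\{1,y\}\le2d/M$.

The second correctness inequality gives $\min\{1,\omega_t^2/w\}\le100\,\mathbb E_X\min\{1,\omega_X^2/w\}$ pointwise. So
$$\mathbb E_{\nu^{\pi_t}}\min\{1,\omega_t^2/w\}\le200d/M.$$
On $\{\omega_t^2>w\}$, bound the integrand in (3) by $G$. On the complement, apply Cauchy–Schwarz to $\omega_t=\sqrt w\,\sqrt{\omega_t^2/w}$. Since $h_0\ge NH/8$, we obtain (3).

**(b)** Extend all streams indefinitely by independent episodes. The estimator is unchanged unless some policy receives fewer than $\iota MN$ episodes or some stream has fewer than $2h_0$ steps. By Chernoff bounds, this has probability at most $Ke^{-\iota/4}+Ke^{-\iota/6}$. We analyze the extended streams.

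At time $j\ge0$, the age of the current episode is a geometric variable truncated at $j$. The current pair therefore has a law within total variation $\gamma^j$ of $\nu^{\pi_t}$. The streams are independent and $M\gamma^{h_0}\le0.01$. So when $\omega_t(x)<\infty$, each $X_{t,j}$ is good with probability at least $0.96$.

Fix a group, and let $\Omega=h_0\sum_t\omega_t(x)^{-2}$. If $\Omega=0$, then $\bar z(x)=\infty$ and there is nothing to prove. Otherwise, by Markov's inequality, the good batches have total weight at least $\Omega/2$ with probability at least $0.92$.

Reveal the batches in lexicographic order of $(t,j)$, each before its labels. Given everything revealed so far, the labels of a batch are independent, with means $\mathsf Pf(x_i)$ and variances at most $w(x_i)$. By linearity, a good batch gives an estimate with conditional mean $\mathsf Pf(x)$ and conditional variance at most $\omega_t(x)^2$.

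The weighted sum of the errors is therefore a martingale with second moment at most $\Omega$. Its absolute value is at most $3\sqrt\Omega$ with probability at least $8/9$. So each group has error at most $6/\sqrt\Omega=\bar z(x)$ with probability at least $0.8$.

The groups are independent, so the median fails with probability at most $e^{-0.18\iota}$. The total failure probability is at most $p_0$. ∎

### B.2 Proof of Lemma 3

Choose pairs $x_1,\dots,x_{d'}$, with $d'\le d$, whose features form a basis of maximum volume in the span of the features. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature has coefficients in $[-1,1]$ in this basis. Hence $P(\cdot|x)\le\sum_iP(\cdot|x_i)$ for all $x$.

Let $\bar\nu$ be the average of $\rho$ and the measures $P(\cdot|x_i)$. Under any policy, an episode visits a fixed set $\mathcal B$ with probability at most $2dH\bar\nu(\mathcal B)$.

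Call a state *spoiled* once the ideal run has replaced an output at one of its pairs. Let $\mathcal B$ be the final set of spoiled states. There are at most $K$ calls, and the proofs below verify the hypotheses of Lemma 2 for each call of the ideal run. Thus $\mathbb E\bar\nu(\mathcal B)\le KAp_0$.

Couple the real and ideal runs. A call retains only features, weights and labels, and the last two are evaluations of functions built before that call. Every function of the algorithm is computed at $s$ from these retained numbers, $\phi(s,\cdot)$ and $r(s,\cdot)$. By induction, as long as no episode visits an already spoiled state, the two runs retain the same numbers and their policies agree outside $\mathcal B$.

Such a visit occurs with probability at most $2dHK\cdot KAp_0\le\delta/2$. By Markov's inequality, $\bar\nu(\mathcal B)\le2KAp_0/\delta$ with probability $1-\delta/2$. In that case, two policies that agree outside $\mathcal B$ have values within $2dH^2\bar\nu(\mathcal B)\le1/K$. ∎

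### B.3 Proof of Lemma 4

We have $|q_t|\le W$ and $W+\mathsf P(LW)\le LW$. We claim that
$$|Q^i|\le LW,\qquad Q^i\ge q_t+\mathsf P\pi_tQ^i.$$
This holds for $i=0$. If it holds for $i$, then $\mathrm{Var}(\pi_tQ^i)\le L^2H\,\mathsf PW\le L^2HW$, so the inner regression is valid. Consequently
$$0\le Q^{i+1}-q_t-\mathsf P\pi_tQ^i\le2\min\{LH,z'\}.\tag{10}$$
The left inequality and $Q^{i+1}\le Q^i$ give the claim for $i+1$.

Unrolling the right inequality in (10) gives
$$(\pi_tQ_t)(\rho)\le V^{\pi_t}[q_t]+2V^{\pi_t}[\min\{LH,z'\}]+2LH\gamma^I.$$
For any active $\pi$, the claim and (1) give
$$V^\pi[q_t]\le(\pi_tQ_t)(\rho)+V^\pi[Q_t-\pi_tQ_t].$$
The exponential-weights bound for gains in $[-1,1]$, applied at each state, gives
$$\frac1T\sum_t(Q_t-\pi_tQ_t)\le LW\sqrt{2\log A/T}.$$
The inner weight has value at most $L^4\Delta$, by (4). Combining the last three displays with (3) yields
$$\frac1T\sum_t\big(V^\pi[q_t]-V^{\pi_t}[q_t]\big)\le L^2\Delta\sqrt{\frac{2\log A}T}+480\sqrt{\frac{dL^4\Delta}M}+\frac{400dL^3}M+2LH\gamma^I.$$
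For large $C$, the right side is at most $\Delta/(4000L^3)$. Here we use $\gamma^I\le(200H^2K)^{-C}$ and $\Delta\ge1/K$. After multiplication by $91B$, it is at most $\varepsilon/20$.

Next apply (3) to the outer plan with $G=BH$. The choices of $M$ and $N$ give $90V^{\pi_t}[\min\{BW,z_t\}]\le\varepsilon/20$. Hence
$$V^\pi[\hat r]+\frac{90}T\sum_tV^\pi[\min\{BW,z_t\}]\le V^p[\hat r]+\varepsilon/10.$$

To obtain (5), it remains to show that $\min\{G,\bar z\}\le3\mu$, where $\mu=\frac1T\sum_t\min\{G,z_t\}$. This is clear if $G\le2\mu$. Otherwise at least half of the $z_t$ are at most $2\mu$, so $\bar z\le2\sqrt2\mu$.

Round $t$ plays only $\pi_t$, for $O(I\iota^2M)$ episodes, and $TI\iota^2M=O(N_0)$. A later regression uses $2\iota TMN$ episodes, and $\iota^2TM=O(N_0/L)$. ∎

### B.4 Proof of Lemma 5

All functions regressed in Steps 1(a)–(c) take values in $[0,H]$, so the weight $H^2$ is valid. Let $y=\min\{3L^2W,\bar z\}$. By (5),
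$$V^\pi[y]\le\Delta/300\qquad\text{for all active }\pi.\tag{11}$$

**The weights.** The errors of $g_1$ and $g_2$ are at most $y_2=\min\{H,\bar z\}$. Hence
$$\mathrm{Var}\,v+1\le w\le\mathrm{Var}\,v+6Hy_2+1.$$
Since $L\ge6H$, we have $3L^2W\ge H\Delta/2$. So $y_2\le2y/\Delta$, and $V^\pi[y_2]\le1/150$.

Applying (1) to $v^2$ gives
$$V^\pi[\mathrm{Var}\,v]\le V^\pi[v^2-(\mathsf Pv)^2]\le2H\,V^\pi[|r-\tilde r|]\le2H(H+L\Delta).$$
Therefore $V^\pi[w]\le4HL$.

**The error bound $Z=Z^I$.** We claim that on active pairs,
$$Z^i\ge\min\{H,\ \xi+y_1+\mathsf PZ^i\}.\tag{12}$$
For $i=0$, use $\xi+2LW+3L^2(1-1/L)W\le3L^2W$. For the induction step, both terms in the minimum defining $Z^{i+1}$ are at least the right side of (12), and $Z^{i+1}\le Z^i$. In particular, $\xi\le Z\le H$ and $\mathsf PZ\le Z$.

Since $Z^i\le3L^2W$ and $y_1\le y$, we also have
$$Z^{i+1}\le\max_{a\text{ active}}\big(\xi+3y+\mathsf PZ^i\big).$$
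Compare this with value iteration for the reward $\xi+3y$ on the active actions. Using (11) and $\gamma^IH\le\xi$, we get
$$Z(\rho)\le H\xi+\Delta/100+\xi\le0.0175\Delta.$$

**The new actions and reference.** The true backup
$$r+\mathsf PU^i=v+\tilde r+\mathsf P(U^i-v)$$
lies in the clipping interval. So $Q^{i+1}$ differs from it by at most $y_1$. Optimal actions are active, so (12) and induction give $|Q^i-Q^*|\le Z+\gamma^iH$. Hence
$$|Q^I-Q^*|\le2Z,\qquad|U^I-V^*|\le2Z.$$
Optimal actions therefore survive Step 3. Every surviving pair satisfies
$$|r+\mathsf PU^I-U^I|\le\mathsf P|U^I-V^*|+|Q^*-Q^I|+|Q^I-U^I|\le8Z.$$
The left side is also at most $H$.

**The new scale.** Let $Z'=\min\{H,8Z\}$, $\theta=H/L$ and $W'=H^\theta Z'^{\,1-\theta}$. Since $1\le H/Z'\le200H^2K$, we have $Z'\le W'\le\min\{H,eZ'\}$. Thus $W'\ge\xi$ and $W'(\rho)\le8e\cdot0.0175\Delta\le\Delta/2$.

Also $\mathsf PZ'\le Z'$, so Jensen's inequality gives
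$$\mathsf PW'\le\gamma^\theta H^\theta(\mathsf PZ')^{1-\theta}\le\gamma^\theta W'\le(1-1/L)W'.$$
Finally, a completed epoch uses at least $2/\Delta^2$ episodes, so $\Delta/2\ge1/K$. ∎

### B.5 Proof of Lemma 6

We show by induction that, at the start of each iteration, all active $\pi$ satisfy
$$V^\pi[|\hat r-\tilde r|]\le\big(\mathrm{gap}(\pi)+\varepsilon\big)/10.\tag{13}$$
Initially this follows from (4).

Let $y=\min\{2W,\bar z\}$ for the current plan. By (4) and (13),
$$V^p[\hat r]-V^\pi[\hat r]\le1.1\,\mathrm{gap}(\pi)-0.9\,\mathrm{gap}(p)+0.2\varepsilon.$$
Substituting into (5) gives
$$30V^\pi[y]+0.9\,\mathrm{gap}(p)\le1.1\,\mathrm{gap}(\pi)+0.3\varepsilon.$$
Taking $\pi$ optimal gives $\mathrm{gap}(p)\le\varepsilon/3$.

The regression of $v$ is valid by Lemma 5, so the new $\hat r$ has error at most $y$. The last display then gives (13) with $\varepsilon/2$. ∎

### B.6 Proof of Theorem 7

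Consider one epoch of the ideal run. Put $\varepsilon_*=\Delta/L^3$ and $R_*=\iota dHL/\varepsilon_*$.

**Regret.** The epoch has $O(\log L)$ calls to `Design`. By (4), each has regret $O(L\Delta N_0)=O(dL^{22}\iota^3)$.

The coarse regressions use $O(\iota dH^3L/\Delta^2+N_0)$ episodes. Their regret is therefore $O(R_*+dL^{22}\iota^3)$.

By Lemmas 4 and 6, the fine regression at accuracy $\varepsilon$ has regret $O(\iota dHL/\varepsilon+\varepsilon N_0/L)$. Summing over the accuracies, the epoch has regret
$$O(R_*+dL^{22}\iota^3\log L).$$

**Blocks.** The coarse regressions form one block, and each fine regression forms one block. Each call to `Design` has $T$ blocks of total length $O(N_0)$. So the epoch contributes
$$H\sum_j\sqrt{n_j}=O\Big(\frac{H\sqrt{\iota dHL}}{\varepsilon_*}+H\sqrt{TN_0}\,\log L\Big)=O\big(R_*+HL^{27}\iota^3\log^2L\big).$$
The last step uses $H^2TN_0=O(R_*\cdot HL^{27}\iota^3)$ and the AM–GM inequality.

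**Summation.** The last fine regression of a completed epoch uses at least $\iota dHL/\varepsilon_*^2$ episodes. Such an epoch therefore has $R_*\le\sqrt{\iota dHLK}$. The quantity $R_*$ starts at $\iota dHL^4$ and doubles between epochs, of which there are $O(\log(2K))$.

By Lemma 3, both sums in Assumption 2 are at most
$$O\big(\sqrt{\iota dHLK}\big)+\tilde O(dH^{28}\iota^3).$$

**Replacing $\log A$ by $d_A$.** At each state, compute a 2-approximate barycentric spanner of its $A$ features, which takes polynomial time (Awerbuch and Kleinberg, 2008). All coefficients lie in $[-2,2]$. Partition the coefficient space into cells of side $1/(dH^2K)$, and keep one action from each occupied cell.

The function $Q^*$ is linear in $\phi$ and lies in $[0,H]$, so it varies by at most $1/(HK)$ within a cell. The optimal value therefore falls by at most $1/K$. At most $\min\{A,(5dH^2K)^d\}$ actions remain at each state, so we may take $\iota=\tilde O(d_A)$.

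**Computation.** At a visited state, all the algorithm's functions can be evaluated in their order of construction from the retained batches. This needs polynomially many solutions of (2), quantiles and medians. ∎

### B.7 Proof of Corollary 8

Parts (a) and (b) follow from Theorems 1 and 7.

For (c), the uniform mixture of the $K$ policies played has loss at most $\mathrm{Reg}(K)/K$, and the run uses $KH$ expected transitions. This gives the relaxed bound.

For strict feasibility, raise every threshold by $\varepsilon'=\varepsilon\zeta/(2H)$. Mixing in a policy of slack $\zeta$ with weight $\varepsilon'/\zeta$ shows that the new problem is feasible and has optimum at least $b_0-\varepsilon/2$. A policy with loss at most $\varepsilon'$ for the new problem is thus feasible and $\varepsilon$-optimal for the original one.

For (d), use states $(h,s)$ and one absorbing state. Place the features of step $h$ in the $h$-th of $H$ coordinate blocks, so that the dimension is $dH+1$. Set $\gamma=1-1/H$ and multiply the step-$h$ rewards by $\gamma^{H-h}$.

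Every value is then multiplied by $\gamma^{H-1}\ge1/e$, and we scale the thresholds likewise. A finite-horizon episode simulates a discounted one if we toss the termination coins afterwards. The features at any one state span at most $d$ dimensions, so $d_A$ is unchanged. ∎

## C Proof of Theorem 9

We combine several copies of the hypercube instance of Weisz et al. (2022) with the safe branch of X. Liu et al. (2025).

**Hard instances.** Set
$$k=\min\{d-4,\lfloor\log_2A\rfloor\},\qquad B=\Big\lfloor\frac{d-4}k\Big\rfloor,\qquad\alpha=\frac k8\sqrt{\frac{HB}N}.$$
Then $k\ge d_A/2$, $Bk\ge d/4$ and
$$\tfrac1{16}\sqrt{dkH/N}\le\alpha\le\tfrac12.$$
The actions are $\{\pm1\}^k$, duplicated as needed. The states are an initial state, contexts $1,\dots,B$, an absorbing dead state and an absorbing safe state.

From the initial state, an action with $a_1=1$ leads to a uniform context. Any other action leads to the safe state. An instance is indexed by $\sigma\in\{\pm1\}^{B\times k}$. From context $j$, action $a$ leads to the dead state with probability
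$$\frac1H\Big(1-\frac\alpha k\langle\sigma_j,a\rangle\Big),$$
and otherwise to a uniform context.

Use four indicator features, one for each of the following:

- pairs at contexts;
- pairs at the dead state;
- initial pairs that enter the contexts;
- all remaining pairs, which we call safe.

At context $j$, also place $a$ in the $j$-th of $B$ blocks of length $k$. The kernel is linear in these $4+Bk\le d$ features.

Let $U=\gamma H/(1+\gamma-\gamma\alpha)\in[H/3,2H/3]$. The reward $c_0$ is 1 at contexts and 0 elsewhere. The constraint reward is
$$c_1=c_0+\frac{U+2\zeta}H\,\mathbf 1\{\text{safe pair}\}.$$
Both are linear, lie in $[0,1]$, and do not depend on $\sigma$.

**Values.** Suppose a stationary policy enters the contexts with probability $p$. Let
$$f=\frac1{Bk}\sum_{j,i}\pi(a_i\ne\sigma_{ji}\mid j).$$
Solving the Bellman equation gives
$$V^\pi[c_0]=\frac{p\gamma H}{1+\gamma-\gamma\alpha+2\gamma\alpha f}\le pU\Big(1-\frac{\alpha f}2\Big),\qquad V^\pi[c_1]=V^\pi[c_0]+(1-p)(U+2\zeta).\tag{14}$$
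The upper bound and the last identity extend to mixtures, with $f$ averaged over the components conditionally on entering the contexts. If $p=0$, use any component. In all cases, $f$ is the expected fraction of errors of a randomized estimate of $\sigma$ computed from the policy alone.

**Testing.** Flipping $\sigma_{ji}$ affects only queries at context $j$. It changes a Bernoulli parameter in $[1/(2H),3/4]$ by $2\alpha/(kH)$. Each such query therefore contributes at most $32\alpha^2/(k^2H)$ to the KL divergence.

Average over $\sigma$, $j$ and $i$. By the chain rule and the inequalities of Pinsker and Jensen, the mean total variation distance between neighbouring instances is at most
$$\sqrt{16\alpha^2N/(k^2HB)}=1/2.$$
Assouad's argument gives $\mathbb Ef\ge1/4$ for uniform $\sigma$. Since $f\le1$, some instance has $\Pr(f\ge1/8)\ge1/7$. On this event, (14) gives
$$V^{\hat\pi}[c_0]\le p(U-g),\qquad g=U\alpha/16\ge H\alpha/48.$$

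**Part (a).** Take $b_1=0$. Then $b_0=U$, so the loss is at least $g$.

**Part (b).** Take $b_1=U+\zeta$. The safe branch has slack $\zeta$. The policy with $p=1/2$ and $f=0$ is feasible, so $b_0\ge U/2$.

On the event above, feasibility and (14) force $p\le\zeta/(2\zeta+g)$. Hence a feasible $\hat\pi$ has
$$\mathrm{Loss}(\hat\pi)\ge\frac U2-\frac{U\zeta}{2\zeta+g}=\frac U2\cdot\frac g{2\zeta+g}\ge\frac H{12}\min\Big\{1,\frac g{2\zeta}\Big\}.$$
Substituting the lower bound on $\alpha$ proves both parts. ∎
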